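# Regret Analysis of On-Policy Temporal Difference Control for Multi-Dimensional Convex MDPs with Conjugate Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an online, on-policy temporal difference algorithm for infinite-horizon convex dynamic programs with continuous vector-valued states and decisions. It follows one trajectory, takes no exploratory actions, uses no simulator and does not know the law of the exogenous information. Its basis functions approximate the convex conjugate of the post-decision value function. When they represent the conjugate of the optimal value function, the algorithm has $O(\sqrt T)$ regret in polynomial time, without ergodicity, smoothness or Bellman completeness. More generally, it matches every cost bound that can be proved by a Lyapunov function whose conjugate is represented. Approximation error enters the cost per period with factor one, which is best possible. For the usual architecture, which approximates the value function itself, the Lyapunov guarantee is statistically attainable, but not in polynomial time unless noisy parities can be learned. With Chebyshev polynomials, the algorithm converges almost surely in time average when the form of the value function is unknown.

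## 1 Introduction

Many resource allocation problems lead to Bellman's equation in the post-decision form

$$V(y,s)=\mathbb E\Big[\min_{z\in\mathcal Y}\{c(y,z,s')+\gamma V(z,s')\}\,\Big|\,s\Big].\tag{1}$$

Here $y$ is the vector of resources held after the last decision, $s$ and $s'$ are the current and next exogenous information, and $c$ is the cost of moving from $y$ to $z$. In an energy system, $y$ lists storage levels, $s$ describes wind, demand and prices, and $c$ is the value of a large linear program.

Ma & Powell (2010) argued that random exploration is impractical in such problems, and asked for convergent algorithms that learn only from the decisions they believe to be best. They analyzed on-policy least squares policy iteration under two strong hypotheses: every policy has a value function in a known linear span (or a smooth class), and every policy induces a positive Harris chain. Their analysis gives no rate.

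We answer their question for convex problems with bounded shadow prices, with neither hypothesis. The answer requires changing what is approximated. The usual architecture maps a resource vector to its marginal value. We approximate the inverse map, from a marginal value $p$ to the resource vector at which $p$ is correct. This map is the gradient of the convex conjugate of $V$.

The main result, theorem 2, is easiest to state for $\gamma=1$. Let $M$ be the operator on the right of (1). A bounded function $W$ with $MW\le W+g$ proves that average cost $g$ can be achieved. For **every** such $W$ whose inverse map is represented by the basis, the algorithm satisfies

$$\mathbb E\,[\text{cost of }T\text{ periods}]\le gT+O(\sqrt T).$$

The constant depends on the dimension and on the basis only through norm bounds. The function $W$ may be the optimal value function, the value function of a single good policy, or a Lyapunov function far from either. The algorithm never identifies $W$ and never tests the inequality.

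Section 2 reviews the literature, and section 3 presents the model and the algorithm. Section 4 bounds the cost of a controller by the errors in its price forecasts. Section 5 proves the main result and shows that its approximation factor is sharp. Section 6 treats the usual architecture. Section 7 handles value functions of unknown form, and section 8 concludes.

## 2 Literature Review

Figure 1 places the result among representative guarantees.

| | Data | Main requirement | Guarantee |
|---|---|---|---|
| Ma & Powell (2010) | on-policy | all policies represented and ergodic | asymptotic |
| Nascimento & Powell (2013) | on-policy | convexity, scalar resource | asymptotic |
| Agarwal et al. (2019) | one trajectory | convexity, linear dynamics | $\sqrt T$ against linear policies |
| Weisz et al. (2023) | exploratory episodes | all policies represented | polynomial samples |
| Leclère (2026) | known law | independent noise, cut oracle | exponential in dimension |
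| This paper | one on-policy trajectory | convexity, one conjugate represented | $\sqrt T$, polynomial time |

Figure 1: Some guarantees for problems with large state spaces

### 2.1 Function approximation in general MDPs

On-policy temporal difference learning with linear features converges for a fixed policy and for optimal stopping (Tsitsiklis & Van Roy (1997, 1999)). Van Roy (2006) shows, for state aggregation, that on-policy weighting prevents the horizon from amplifying the loss per period.

For general features, representing the optimal values is insufficient both statistically (Weisz et al. (2021)) and computationally (Kane et al. (2022)). Polynomial guarantees typically assume more, such as linear values for all policies (Weisz et al. (2023), Ke et al. (2026)) or closure under Bellman backups (arXiv:2612.08768). These algorithms explore deliberately. For models with exogenous noise, Liang et al. (2026) analyze pure exploitation under closure conditions on the features.

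### 2.2 Approximations of convex problems

Learning marginal values from the dual variables of one-period problems is an established technique. Convergence is known for separable two-stage problems (Powell et al. (2004)) and scalar storage (Nascimento & Powell (2013)). Evans & McGough (2018) study shadow-price learning in linear-quadratic models. Yang & Boyd (2023) fit quadratic functions to value gradients and report good numerical results.

Cutting-plane methods need no basis functions, but they use a model of the noise. Their iteration bounds grow at least exponentially in the dimension or in the horizon (Leclère (2026), Barros et al. (2026)). Online control attains $\sqrt T$ regret against linear policies (Agarwal et al. (2019)), which can be far from optimal when costs are not quadratic.

### 2.3 Discussion of related works

Several ingredients of this paper are known. Dynamic programming on conjugates underlies the dual cutting-plane method of Leclère et al. (2020), and Maggiar (2026) uses conjugates to learn advantage surrogates. Passing to the conjugate of a Lyapunov function generalizes the matrix inversion that makes state-feedback design convex (Boyd et al. (1994); see also Goebel et al. (2006)). Our inner loop is a form of defensive forecasting (Vovk et al. (2005), Foster & Hart (2021)), and it solves an expected variational inequality in the sense of Zhang et al. (2025).

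The new step is lemma 4.1. The classical sufficiency argument for supporting prices compares two feasible trajectories. We compare the actual trajectory with the states that a value function assigns to the algorithm's own prices. Those states need not form a feasible trajectory, yet the comparison still telescopes. Control then reduces to online linear prediction on the observed data.

## 3 Preliminaries and the algorithm

We write $|\cdot|$ for the Euclidean norm. The data and all chosen maps are Borel. Infima of Borel functions are universally measurable, which suffices for our expectations (Bertsekas & Shreve (1978)).

### 3.1 Convex Markov decision processes

In period $t\ge1$ the controller holds $y_{t-1}$, sees $s_t$, chooses $y_t$ and pays $c_t=c(y_{t-1},y_t,s_t)$. The discount factor is $\gamma\in(0,1]$, where $\gamma=1$ means average cost.

**Assumption 1.** The set $\mathcal Y\subset\mathbb R^n$ is convex and compact, with $|y|\le D$ on $\mathcal Y$. The process $(s_t)$ is a Markov chain on a standard Borel space $\mathcal S$, unaffected by decisions, with unknown kernel $P$. The cost $c$ takes values in $[0,C]\cup\{+\infty\}$ and is jointly convex and lower semicontinuous in $(y,z)$. For each $(y,s)$ it is finite for some $z$.

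Infinite costs encode constraints. A control vector of any dimension is absorbed by letting $c(y,z,s)$ be the least cost of reaching $z$ from $y$. The Markov property is no restriction, since $s_t$ may contain the whole history.

For $W:\mathcal Y\times\mathcal S\to[0,\infty]$, define

$$U_W(y,s)=\inf_{z\in\mathcal Y}\{c(y,z,s)+\gamma W(z,s)\},\qquad MW(y,s)=\int U_W(y,s')\,P(s,ds').$$

For $\gamma<1$, $M$ is a contraction on the bounded Borel functions that are convex and lower semicontinuous in $y$. Its fixed point is the optimal post-decision value function $V^*$.

### 3.2 Prices and multipliers

**Assumption 2.** There is a known convex compact set $\mathcal P\subset\mathbb R^n$, with $|p|\le B$ on $\mathcal P$, onto which we can project. Given $(y,p,s)\in\mathcal Y\times\mathcal P\times\mathcal S$, a solver returns $z\in\mathcal Y$ and $\lambda\in\mathcal P$ such that

$$c(y,z,s)+\gamma p\cdot z+\lambda\cdot(x-y)\le c(x,x',s)+\gamma p\cdot x'\qquad\text{for all }x,x'\in\mathcal Y.\tag{2}$$

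Thus $z$ solves the one-period problem in which the future is valued linearly at price $p$, and $\lambda$ is a subgradient of its optimal value with respect to $y$. In a linear program these are primal and dual solutions.

The substantive requirement is that $\lambda$ stay in $\mathcal P$. The following condition is sufficient. Fix a norm and constants $L,\rho$ with $\gamma\rho<1$. Suppose that whenever $c(y,z,s)<\infty$ and $y'\in\mathcal Y$, some $z'\in\mathcal Y$ satisfies

$$\|z'-z\|\le\rho\|y'-y\|,\qquad c(y',z',s)\le c(y,z,s)+L\|y'-y\|.$$

Let $\mathcal P$ be the dual ball of radius $b=L/(1-\gamma\rho)$. For $p\in\mathcal P$, the one-period optimal value is convex in $y$ and Lipschitz with constant $L+\gamma\rho b=b$. It therefore has subgradients in $\mathcal P$. This covers penalized constraints ($\rho=0$), stable linear dynamics ($\rho<1$), and discounted storage with Lipschitz costs and hard capacity and rate limits on each coordinate ($\rho=1$).

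A controller is called *price-guided* if it acts as follows. In period $t$, using only $s_1,\dots,s_t$, it selects finitely many prices $p^i\in\mathcal P$ and obtains $(z^i,\lambda^i)$ from the solver at $(y_{t-1},p^i,s_t)$. Writing $\langle\cdot\rangle_t$ for the average over these triples, it sets

$$y_t=\langle z\rangle_t,\qquad\lambda_t=\langle\lambda\rangle_t.$$

By convexity, the decision $y_t$ is feasible and $\lambda_t\in\mathcal P$.

### 3.3 Conjugates, targets and certificates

Call $W$ *admissible* if it takes values in $[0,C]\cup\{+\infty\}$ and no $W(\cdot,s)$ is identically infinite. The algorithm does not use $C$, so $C$ may be enlarged to accommodate a given $W$. The conjugate is

$$W^\circ(p,s)=\sup_{y\in\mathcal Y}\{p\cdot y-W(y,s)\}.$$

A *target* is a map $X:\mathcal P\times\mathcal S\to\mathcal Y$. It is *$\eta$-consistent* with $W$ if

$$W(X(p,s),s)-p\cdot X(p,s)+W^\circ(p,s)\le\eta\qquad\text{for all }p,s.\tag{3}$$

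In words, $X(p,s)$ minimizes $W(y,s)-p\cdot y$ to within $\eta$. An exact target ($\eta=0$) is a subgradient of $W^\circ$. If $\|W-W'\|_\infty\le\epsilon$, an exact target for $W'$ is $2\epsilon$-consistent with $W$.

**Definition (Certificate).** An admissible $W$ and a target $X$ form a *certificate of level $g$* if

$$MW(X(p,s),s)-p\cdot X(p,s)+W^\circ(p,s)\le g\qquad\text{for all }p,s.\tag{4}$$

If $MW\le W+g$ and $X$ is $\eta$-consistent with $W$, then $(W,X)$ is a certificate of level $g+\eta$. When $\gamma<1$, the inequality $MW\le W$ holds for the value function of every stationary policy. When $\gamma=1$, $MW\le W+g$ holds for a bounded bias function of any stationary policy with gain $g$.

### 3.4 Algorithm details

Let $\Phi(p,s)$ be a known $n\times F$ matrix with operator norm at most $\Lambda$. A target is *represented* if it equals $\Phi\theta$ for some $|\theta|\le R$. If the conjugate is a combination of differentiable basis functions, the columns of $\Phi$ are their gradients in $p$. We do not require $\Phi$ to have this form, or even to be continuous. Put $\Gamma=D+\Lambda R$.

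---

**Step 0:** Set $\theta_1=\theta_2=0$.

**Step 1:** Do for $t=1,2,\dots$:

- **Step 2:** Observe $s_t$, start from a fixed $p^1\in\mathcal P$, and do for $i=1,\dots,t$:
  - **Step 2a:** Obtain $(z^i,\lambda^i)$ from the solver at $(y_{t-1},p^i,s_t)$.
  - **Step 2b:** Set $p^{i+1}=\mathrm{Proj}_{\mathcal P}\big[p^i+\frac{2B}{\Gamma\sqrt t}\big(z^i-\Phi(p^i,s_t)\theta_t\big)\big]$.
- **Step 3:** Move to $y_t=\langle z\rangle_t$ and set $\lambda_t=\langle\lambda\rangle_t$, averaging over $i=1,\dots,t$.
- **Step 4:** If $t\ge2$, set
$$h_{t-1}=\big\langle\Phi(p,s_{t-1})^\top(\lambda_t-p)\big\rangle_{t-1},\qquad\theta_{t+1}=\mathrm{Proj}_{|\theta|\le R}\Big[\theta_t-\frac{R\,h_{t-1}}{2B\Lambda\sqrt{t-1}}\Big].$$

---

Figure 2: On-policy temporal difference control with conjugate basis functions

Step 2 seeks prices at which the decision agrees with the current target. Step 4 is a temporal difference update, whose error is the realized shadow price minus the previous period's forecast of it. The first $T$ periods use $T(T+1)/2$ solver calls. Every call is made at the state that the system actually occupies.

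**Remark:** Suppose $\Phi\theta_t$ is the gradient of a convex function $K$ of $p$. Then step 2 may be replaced by finding a saddle point of $c(y_{t-1},z,s_t)+\gamma(p\cdot z-K(p))$. This is the ordinary greedy decision for the approximation $V(z)=\max_{p\in\mathcal P}\{p\cdot z-K(p)\}$.

## 4 Cost of a price-guided controller

Assumptions 1 and 2 hold from now on. Define

$$L_T(W)=\sum_{t=1}^T\big[c_{t+1}-(1-\gamma)W(y_t,s_t)\big].$$

For $\gamma=1$ the second term is omitted, so $L_T$ is the total cost. Define the *forecast error against a target $X$* by

$$\mathcal E_T(X)=\sum_{t=1}^T\big\langle(\lambda_{t+1}-p)\cdot(z-X(p,s_t))\big\rangle_t.$$

The following lemma involves no probability.

**Lemma 4.1 (Pathwise comparison)** *Let $W$ be admissible, let $X$ be a target, and put*

$$r_t=\big\langle U_W(X(p,s_t),s_{t+1})-p\cdot X(p,s_t)+W^\circ(p,s_t)\big\rangle_t.$$

*For every price-guided controller and every sequence $s_1,s_2,\dots$,*

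$$L_T(W)\le\sum_{t=1}^Tr_t+\mathcal E_T(X)+C+4BD.$$

**Proof:**

We use the potential

$$w_t=\big\langle p\cdot z-W^\circ(p,s_t)\big\rangle_t=\Big\langle\inf_{y\in\mathcal Y}\{W(y,s_t)+p\cdot(z-y)\}\Big\rangle_t.$$

The second expression shows that $-2BD\le w_t\le C+2BD$.

We first show that

$$w_t\le W(y_t,s_t).\tag{5}$$

Apply (2) in period $t$ with $x=y_{t-1}$ and $x'=y_t$, and average. This gives

$$\langle c(y_{t-1},z,s_t)\rangle_t+\gamma\langle p\cdot(z-y_t)\rangle_t\le c_t.$$

By convexity the first term is at least $c_t$, so $\langle p\cdot(z-y_t)\rangle_t\le0$. Taking $y=y_t$ in the infimum proves (5).

Next apply (2) to a triple $(p,z,\lambda)$ of period $t+1$. On the right side, use $p\cdot x'\le W(x',s_{t+1})+W^\circ(p,s_{t+1})$ and take the infimum over $x'$. For every $x\in\mathcal Y$ we obtain

$$c(y_t,z,s_{t+1})+\gamma\big(p\cdot z-W^\circ(p,s_{t+1})\big)+\lambda\cdot(x-y_t)\le U_W(x,s_{t+1}).$$

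Averaging over period $t+1$ and using convexity of $c$ yields

$$c_{t+1}+\gamma w_{t+1}\le U_W(x,s_{t+1})+\lambda_{t+1}\cdot(y_t-x).\tag{6}$$

Now put $x=X(p,s_t)$ in (6), where $p$ is a price of period $t$, and average over period $t$. Since $y_t=\langle z\rangle_t$, subtracting $w_t$ gives

$$\begin{aligned}c_{t+1}+\gamma w_{t+1}-w_t&\le\big\langle U_W(X,s_{t+1})+\lambda_{t+1}\cdot(z-X)-p\cdot z+W^\circ(p,s_t)\big\rangle_t\\&=r_t+\big\langle(\lambda_{t+1}-p)\cdot(z-X)\big\rangle_t,\end{aligned}$$

where $X$ stands for $X(p,s_t)$. Summed over $t\le T$, the left side equals

$$\sum_{t=1}^T\big[c_{t+1}-(1-\gamma)w_t\big]+\gamma(w_{T+1}-w_1).$$

By (5) and the range of $w_t$, this is at least $L_T(W)-C-4BD$. ∎

**Theorem 1 (Reduction of control to price forecasting)** *For every price-guided controller and every certificate $(W,X)$ of level $g$,*

$$L_T(W)\le gT+\mathcal E_T(X)+N_T+C+4BD.$$

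*Here $N_T$ is a martingale of mean zero. It satisfies $\mathbb P\{N_T>C\sqrt{2T\ln(1/\beta)}\}\le\beta$ for $0<\beta<1$, and $N_T/T\to0$ almost surely.*

**Proof:**

Let $\mathbb E_t$ denote expectation given $s_1,\dots,s_t$. The prices of period $t$ are determined by this information, so (4) gives $\mathbb E_tr_t\le g$. Put $N_T=\sum_{t\le T}(r_t-\mathbb E_tr_t)$ and apply lemma 4.1.

The only part of $r_t$ that depends on $s_{t+1}$ is $\langle U_W(X(p,s_t),s_{t+1})\rangle_t$. By (4) it is finite almost surely, and hence lies in $[0,2C]$. The Azuma–Hoeffding inequality bounds each tail of $N_T$ at level $a$ by $\exp(-a^2/(2TC^2))$. This gives the stated probability, and the Borel–Cantelli lemma gives the limit. ∎

No change of measure occurs in this argument. This is why neither exploration nor ergodicity is needed.

## 5 Regret and almost sure convergence of the algorithm

It remains to control $\mathcal E_T$. We use the following standard bound twice.

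**Lemma 5.1 (Zinkevich (2003))** *Let $\mathcal K$ be closed and convex with diameter at most $\Delta$. Let $v_1,\dots,v_N$ be any vectors of norm at most $G$, and let $a_1\ge\dots\ge a_N>0$. If $x_1\in\mathcal K$ and $x_{i+1}=\mathrm{Proj}_{\mathcal K}[x_i-a_iv_i]$, then for all $x\in\mathcal K$,*

$$\sum_{i=1}^Nv_i\cdot(x_i-x)\le\frac{\Delta^2}{2a_N}+\frac{G^2}2\sum_{i=1}^Na_i.$$

**Lemma 5.2 (Forecast error)** *For every sequence $(s_t)$ and every represented target $X$, the algorithm in figure 2 satisfies $\mathcal E_T(X)\le14B\Gamma\sqrt T$.*

**Proof:**

Write $X=\Phi\theta$ with $|\theta|\le R$. Adding and subtracting $\Phi\theta_t$ gives

$$\mathcal E_T(X)=\sum_{t=1}^T\big\langle(\lambda_{t+1}-p)\cdot(z-\Phi(p,s_t)\theta_t)\big\rangle_t+\sum_{t=1}^Th_t\cdot(\theta_t-\theta).\tag{7}$$

Apply lemma 5.1 to step 2, with $v_i=\Phi(p^i,s_t)\theta_t-z^i$, $\Delta=2B$ and $G=\Gamma$. After division by $t$,

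$$\big\langle(q-p)\cdot(z-\Phi(p,s_t)\theta_t)\big\rangle_t\le\frac{2B\Gamma}{\sqrt t}\qquad\text{for all }q\in\mathcal P.\tag{8}$$

In particular, (8) holds for $q=\lambda_{t+1}$, whatever this vector turns out to be. The first sum in (7) is therefore at most $4B\Gamma\sqrt T$.

For the second sum, put $G=2B\Lambda$ and $a_t=R/(G\sqrt t)$. Then $|h_t|\le G$ and $\theta_{t+2}=\mathrm{Proj}[\theta_{t+1}-a_th_t]$. Lemma 5.1 with $\Delta=2R$ gives

$$\sum_{t=1}^Th_t\cdot(\theta_{t+1}-\theta)\le3RG\sqrt T.$$

Also $\theta_1=\theta_2$ and $|\theta_t-\theta_{t+1}|\le a_{t-1}G$ for $t\ge2$. Hence $\sum_{t\le T}h_t\cdot(\theta_t-\theta_{t+1})\le2RG\sqrt T$. The second sum in (7) is thus at most $10B\Lambda R\sqrt T\le10B\Gamma\sqrt T$. ∎

**Theorem 2 (Regret against every represented certificate)** *Run the algorithm in figure 2 from any initial state. Let $(W,X)$ be any certificate of level $g$ whose target is represented. Then for all $T$,*

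$$\mathbb E\,L_T(W)\le gT+14B(D+\Lambda R)\sqrt T+C+4BD.\tag{9}$$

*For each $T$, with probability at least $1-\beta$, the same bound holds for $L_T(W)$ after adding $C\sqrt{2T\ln(1/\beta)}$. Moreover, $\limsup_TL_T(W)/T\le g$ almost surely.*

**Proof:**

The algorithm is price-guided. Combine theorem 1 with lemma 5.2. ∎

Suppose $\gamma=1$ and a finite admissible $W$ solves the optimality equation $MW=W+g^*$. Every controller has $\mathbb E_t[c_{t+1}+W(y_{t+1},s_{t+1})]\ge W(y_t,s_t)+g^*$, so its expected total cost is at least $g^*T-C$. If an exact target for $W$ is represented, (9) is therefore an $O(\sqrt T)$ regret bound against all controllers, including those that know $P$.

For $\gamma<1$, we measure the loss of each decision and the discounted cost of continuing to run the algorithm by

$$A_t=c_t+\gamma V^*(y_t,s_t)-U_{V^*}(y_{t-1},s_t)\ge0,\qquad J_t=\mathbb E_t\sum_{k\ge0}\gamma^kc_{t+1+k}.$$

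**Corollary 5.1 (Convergence almost surely and in the mean)** *Let $\gamma<1$ and $H=1/(1-\gamma)$, and choose $C\ge\sup V^*$. Suppose some represented target is $\eta$-consistent with $V^*$. Put $f(T)=\eta T+14B\Gamma\sqrt T+2C+4BD$. Then*

$$\mathbb E\sum_{t=1}^TA_{t+1}\le f(T),\qquad\mathbb E\sum_{t=1}^T\big|J_t-V^*(y_t,s_t)\big|\le Hf(T+H),$$

*and $\limsup_T\frac1T\sum_{t\le T}A_{t+1}\le\eta$ almost surely.*

**Proof:**

The function $V^*$ and the given target form a certificate of level $\eta$. With $V_t=V^*(y_t,s_t)$,

$$\sum_{t=1}^TA_{t+1}=L_T(V^*)+\gamma(V_{T+1}-V_1)+\sum_{t=1}^T\big[V_t-U_{V^*}(y_t,s_{t+1})\big].\tag{10}$$

The last sum is a martingale with bounded increments, because $MV^*=V^*$. Theorem 2 now gives the first and third claims.

Telescoping gives $J_t-V_t=\sum_{k\ge0}\gamma^k\mathbb E_tA_{t+1+k}\ge0$. Since the $A_t$ are nonnegative, the second expectation is at most $\sum_k\gamma^kf(T+k)$. The function $f$ is concave and increasing, and the weights $\gamma^k/H$ form a distribution with mean $\gamma H$. Jensen's inequality gives the bound $Hf(T+H)$. ∎

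The limiting loss is thus $\eta/(1-\gamma)$, where $\eta$ concerns $V^*$ alone. The bound of Ma & Powell (2010) has the factor $(1-\gamma)^{-2}$, applied to the worst evaluation error over all policies generated.

The next corollary treats separable approximations, which are widely used in resource allocation. The problem itself need not be separable.

**Corollary 5.2 (All separable functions at once)** *Let $\mathcal Y=[0,1]^n$ and $\mathcal P\subset[-b,b]^n$, and fix $T$. There is an explicit $\Phi$ with $n\lceil T^{1/3}\rceil$ columns such that*

$$\mathbb E\,L_T(W)\le gT+41\,nb\,T^{2/3}+C+4nb$$

*for every admissible $W(y,s)=W_0(s)+\sum_jW_j(y[j])$ that is lower semicontinuous in $y$ and satisfies $MW\le W+g$. Here $y[j]$ is the $j$-th coordinate.*

**Proof:**

Divide $[-b,b]$ into $k=\lceil T^{1/3}\rceil$ equal cells. Let the $j$-th coordinate of $\Phi(p)\theta$ be a separate parameter for each cell in which $p[j]$ may lie. Then $\Lambda=1$, and we take $D=\sqrt n$, $B=b\sqrt n$ and $R=\sqrt{nk}$.

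For coordinate $j$ and a cell with midpoint $q$, choose the parameter to minimize $W_j(v)-qv$ over $v\in[0,1]$. Prices in that cell differ from $q$ by at most $b/k$, so the resulting target is $(nb/k)$-consistent with $W$. The claim follows from (9), since $nbT/k+28nb\sqrt{kT}\le41nbT^{2/3}$. ∎

Columns of $\Phi$ that ignore the price give linear decision rules. The same algorithm therefore also has a guarantee of the kind studied in online control, which needs no stochastic model.

**Corollary 5.3 (Arbitrary sequences)** *Let $\gamma=1$, and let $x(s)$ be a represented target that does not depend on $p$. For every sequence $(s_t)$,*

$$\sum_{t=1}^Tc_{t+1}\le\sum_{t=1}^Tc\big(x(s_t),x(s_{t+1}),s_{t+1}\big)+14B\Gamma\sqrt T+C+4BD.$$

**Proof:**

Let $W(y,s)$ be $0$ at $y=x(s)$ and $+\infty$ elsewhere. Then $W^\circ(p,s)=p\cdot x(s)$ and $r_t=c(x(s_t),x(s_{t+1}),s_{t+1})$. Apply lemmas 4.1 and 5.2. ∎

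Finally, no algorithm can reduce the coefficient of the approximation error.

**Proposition 1 (The factor one is sharp)** *Let $\gamma=1$ and $\eta>0$. There are a scalar cost function and a target $X$ with the following property. For every controller and every $T$, there is a kernel for which $MW=W$ has a bounded solution, $X$ is $\eta$-consistent with that solution, and the controller has $\mathbb E\,L_T\ge\eta T$.*

**Proof:**

Take $\mathcal Y=[-1,1]$, $\mathcal P=[-\eta,\eta]$ and $X(p)=p/\eta$. Let $s_t=(t,b_t)$, where the kernel encodes a fixed sequence of signs $b_t$. Let $c(y,z,s_t)=\eta(1-b_ty)$, so that $\lambda=-\eta b_t\in\mathcal P$.

The function $W(y,s_t)=\eta(1-b_{t+1}y)$ has minimum zero in $y$, and hence solves $MW=W$. With $b=b_{t+1}$, the left side of (3) equals

$$|\eta b+p|-(\eta b+p)p/\eta=\eta-p^2/\eta\le\eta.$$

If the signs are drawn independently and uniformly, every controller has expected total cost $\eta T$. Some fixed sequence therefore costs it at least this much. ∎

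## 6 Approximating the value function itself

We now ask whether the conjugate architecture is necessary. For sample efficiency it is not: theorem 1 applies to any class of value functions, linear or nonlinear, through its covering number.

**Theorem 3 (Arbitrary architectures)** *Let $W^1,\dots,W^m$ be bounded and lower semicontinuous in $y$. There is a price-guided controller such that*

$$\mathbb E\,L_T(W)\le(g+2\epsilon)T+BD\sqrt T\,\big(8+12\sqrt{\ln m}\big)+C+4BD$$

*whenever $W$ is admissible, $MW\le W+g$ and $\min_j\|W-W^j\|_\infty\le\epsilon$.*

**Proof:**

A Borel function that is lower semicontinuous in a compact variable has a Borel minimizer (Brown & Purves (1973)). So each $W^j$ has an exact target $X^j$. Run steps 2 and 3 with $\Gamma=2D$, replacing $\Phi\theta_t$ by $\sum_j\theta_{t,j}X^j$ for a probability vector $\theta_t$. Decomposition (7) still holds, and by (8) its first sum is at most $8BD\sqrt T$.

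For $X=X^j$, the second sum is the regret against expert $j$ when that expert's loss is

$$\big\langle(\lambda_{t+1}-p)\cdot X^j(p,s_t)\big\rangle_t\in[-2BD,2BD].$$

These losses are known before period $t+2$. Following Weinberger & Ordentlich (2002), use one copy of exponential weights for odd periods and another for even periods. For arbitrary losses in $[0,1]$, exponential weights with a decreasing learning rate has regret at most $\sqrt{2N\ln m}+\sqrt{(\ln m)/8}\le2\sqrt{N\ln m}$ after $N\ge1$ rounds (Cesa-Bianchi & Lugosi (2006), theorem 2.3). The two copies therefore contribute at most $8BD\sqrt{2T\ln m}\le12BD\sqrt{T\ln m}$.

For some $j$, the pair $(W,X^j)$ is a certificate of level $g+2\epsilon$. Theorem 1 completes the proof. ∎

For bounded combinations of $F$ bounded continuous basis functions, a net with $\epsilon=1/T$ gives regret $O(\sqrt{FT\ln T})$. The running time, however, is exponential in $F$. We show that it cannot be made polynomial under a standard cryptographic assumption.

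Fix $\tau\in(0,1/2)$. For $I\subset\{1,\dots,n\}$, a *noisy parity sample* is a uniform $a\in\{\pm1\}^n$ with the label $\chi_I(a)=\prod_{i\in I}a[i]$, flipped with probability $\tau$. The *learning parity with noise* (LPN) assumption states that, for uniform $I$, no polynomial-time algorithm distinguishes polynomially many such samples from samples with independent uniform labels with non-negligible advantage (Blum et al. (1993)).

**Theorem 4 (Hardness for the usual architecture)** *For each $n$ there are an explicit problem with $\gamma=1$ and linear costs, and $2n$ explicit basis functions that are convex and piecewise linear in $y$ with values in $[0,2]$, for which the following holds under the LPN assumption. There are no polynomial $q$, constant $\epsilon>0$ and controller running in time polynomial in $(n,T)$ that guarantee*

$$\mathbb E\,L_T\le gT+q(n)T^{1-\epsilon}$$

*for every kernel and every $g$ such that some sum $W$ of distinct basis functions satisfies $MW\le W+g$.*

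**Proof:**

Take $\mathcal Y=[-1,1]^n$, $s=(a,b)\in\{\pm1\}^n\times\{\pm1\}$ and $c(y,z,s)=(1-b\,y[n])/2$. Assumptions 1 and 2 hold with $\mathcal P$ the ball of radius $1/2$. With the convention $y[0]=1$, the basis functions are

$$\big|y[i]-y[i-1]\big|\quad\text{and}\quad\big|y[i]-a[i]\,y[i-1]\big|,\qquad i=1,\dots,n.$$

Given $I$, let the pairs $(a_t,b_{t+1})$ be independent noisy parity samples, with $b_1=1$. This defines a Markov chain $s_t=(a_t,b_t)$.

Put $\sigma_i=a[i]$ for $i\in I$ and $\sigma_i=1$ otherwise, and let

$$W(y,s)=\sum_{i=1}^n\big|y[i]-\sigma_iy[i-1]\big|.$$

This is a sum of $n$ basis functions. It vanishes at $y[i]=\sigma_1\cdots\sigma_i$, so $\min_zW(z,s)=0$ for every $s$. The triangle inequality and induction on $i$ give $|y[n]-\chi_I(a)|\le W(y,s)$. Consequently,

$$MW(y,s)=\frac{1-(1-2\tau)\chi_I(a)\,y[n]}2=\tau+\frac{1-2\tau}2\big|y[n]-\chi_I(a)\big|\le\tau+W(y,s).$$

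Suppose the controller existed. For some $T$ polynomial in $n$, it would have $\mathbb E\,L_T/T\le(\tau+1/2)/2$ for every $I$. If the labels are independent and uniform, then $b_{t+1}$ is independent of $y_t$, so $\mathbb E\,L_T/T=1/2$.

Run the controller on the given samples and accept with probability $L_T/T\in[0,1]$. This distinguishes the two cases in polynomial time with advantage at least $(1-2\tau)/4$, contradicting the assumption. ∎

Theorems 2 and 4 separate the two architectures. An efficient controller can compete with every Lyapunov function whose conjugate lies in a given span. Under LPN, none can compete with every Lyapunov function that itself lies in a given span, even if it is allowed to explore.

## 7 Extension with Chebyshev polynomial approximation

We now remove the need for a correct basis. Let $\xi(s)\in[-1,1]^e$ be an observed summary of the exogenous state, where $e=0$ is allowed. Put $d=n+e$ and $u=(p/B,\xi(s))\in[-1,1]^d$.

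The polynomials $\psi_0=1$ and $\psi_l(v)=\sqrt2\cos(l\arccos v)$, $l\ge1$, are orthonormal for the arcsine probability measure on $[-1,1]$. The basis of degree $k$ is

$$\Phi_k(p,s)\theta=\sum_{\alpha\in\{0,\dots,k\}^d}\theta_\alpha\prod_{i=1}^d\psi_{\alpha_i}(u[i]),\qquad\theta_\alpha\in\mathbb R^n.$$

By the Cauchy–Schwarz inequality we may take $\Lambda_k=(2k+1)^{d/2}$.

Divide time into epochs of lengths $2,4,8,\dots$. In epoch $k$, run figure 2 with $\Phi_k$ and $R=D$. At each new epoch, reset the parameters and the counter $t$, but not the physical state. No invariant density has to exist or be estimated.

**Theorem 5 (Convergence with unknown value function form)** *Let $W(y,s)=\widetilde W(y,\xi(s))$ satisfy $MW\le W+g$. Suppose $\widetilde W:\mathcal Y\times[-1,1]^e\to[0,C]$ is convex and lower semicontinuous in $y$, and uniformly continuous in $\xi$ uniformly over $y$. Then the Chebyshev algorithm satisfies*

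$$\limsup_{T\to\infty}L_T(W)/T\le g\qquad\text{almost surely}.$$

*In particular, if $\gamma<1$ and the $s_t$ are independent and identically distributed, then $\frac1T\sum_{t\le T}A_t\to0$ almost surely under assumptions 1 and 2 alone.*

**Proof:**

We first construct polynomial targets. For $u=(p/B,\xi)$ in the cube, let $\ell_u(y)=\widetilde W(y,\xi)-p\cdot y$. There is a bounded nondecreasing function $\omega$, tending to zero at zero, such that $\|\ell_u-\ell_v\|_\infty\le\omega(|u-v|)$.

Fix $j\ge1$. For each point $v$ of the grid $\{-1,-1+2/j,\dots,1\}^d$, choose a minimizer $x(v)$ of $\ell_v$. Given $u$, let $Q$ be a random grid point with independent coordinates

$$Q[i]=\frac2j\,\mathrm{Binomial}\Big(j,\frac{1+u[i]}2\Big)-1.$$

Then $\mathbb E|Q-u|^2\le d/j$. The Bernstein polynomial $X_j(u)=\mathbb E\,x(Q)$ has degree at most $j$ in each coordinate and takes values in $\mathcal Y$. By convexity,

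$$\ell_u(X_j(u))\le\mathbb E\,\ell_u(x(Q))\le\min_y\ell_u(y)+2\,\mathbb E\,\omega(|Q-u|).$$

Thus $X_j$ is $\eta_j$-consistent with $W$, where $\eta_j=2\sup_u\mathbb E\,\omega(|Q-u|)$. Chebyshev's inequality shows that $\eta_j\to0$.

Since $|X_j|\le D$ on the cube, Parseval's identity bounds the norm of its Chebyshev coefficients by $D$. Hence $X_j$ is represented in every epoch $k\ge j$.

Lemma 5.2 applies to any initial part of such an epoch. This includes its last period, because the proof needs only that the following multiplier lie in $\mathcal P$. Each period before epoch $j$ contributes at most $4BD$ to the forecast error. Therefore

$$\mathcal E_T(X_j)\le4BD\,2^j+\sum_{k\le\log_2(T+1)}14BD\big(1+(2k+1)^{d/2}\big)2^{k/2}=o(T).$$

The controller is price-guided across all epochs. Theorem 1 gives $\limsup_TL_T(W)/T\le g+\eta_j$ almost surely. Intersecting these events over $j$ proves the first claim.

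With independent and identically distributed information, $V^*$ does not depend on $s$. It then meets the hypotheses with $g=0$. The second claim follows from (10) and $A_t\ge0$. ∎

## 8 Conclusion

In convex dynamic programs with exogenous information and bounded shadow prices, on-policy temporal difference control needs no exploration and no ergodicity. With basis functions on the conjugate, one trajectory and polynomial computation suffice to match every represented Lyapunov bound up to $O(\sqrt T)$. This includes the optimal cost when the optimal conjugate is represented. With basis functions on the value function itself, the Lyapunov guarantee is computationally out of reach under LPN.

Three questions remain. Our convergence statements concern time averages, and we do not prove that the parameters converge. Assumption 2 excludes some systems with unstable dynamics and hard constraints. Finally, theorem 4 concerns Lyapunov functions, and does not decide whether efficient learning from one trajectory is possible when the optimal value function itself lies exactly in a given span.
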